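# A Short Regret Proof for Explore-then-Commit in Decentralized Two-Sided Matching Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

In a decentralized two-sided matching market, players and arms must both learn their preferences from noisy rewards. Pagare and Ghosh (2024) introduced the communication-free algorithm CA-ETC for this problem and bounded its player-optimal regret. We give a short, self-contained proof of their bound. It uses one subGaussian tail inequality and a count of the rejections suffered by one player. It needs neither the convergence of the Gale-Shapley algorithm nor confidence intervals that are valid at all times. The proof also removes a logarithmic factor and the lower bound on the initial epoch length $T_\circ$. One constant in the original statement needs correcting. Its term $2T_\circ(T/T_\circ)^\gamma$ is valid when the horizon $T$ ends an epoch, but can fail otherwise. We prove the bound for general horizons with $4$ in place of $2$, and show that no smaller constant works for all $\gamma$.

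## 1 Introduction

Labor and crowdsourcing platforms repeatedly pair a demand side (players) with a supply side (arms). Participants discover how much they value a partner only by being matched with that partner. Liu, Mania and Jordan (2020) modelled this as a bandit problem in which a player's reward is compared with its reward in a stable matching. Basu, Sankararaman and Sankararaman (2021) and Kong and Li (2023) gave decentralized explore-then-commit algorithms for markets in which the arms know their preferences.

The algorithm CA-ETC of Pagare and Ghosh (2024) lets both sides learn without communicating. In each epoch the agents explore, estimate their rankings, and run the algorithm of Gale and Shapley (1962). The main result of that paper is a regret bound for CA-ETC (Theorem 3.6 of the arXiv version, called Theorem 2 in its appendix). Its proof, the only one we know of, works toward two intermediate goals that the bound does not require.

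**Confidence intervals at all times:** The original proof defines bad events for every round, on each side of the market. It quotes three lemmas of Kong and Li (2023) to show that these events are rare, that separated intervals are correctly ordered, and that the intervals eventually separate. Those lemmas also need adapting, because Kong and Li use a wider confidence radius than CA-ETC.

**Convergence to the optimal stable matching:** The original proof charges a player for each round until the market settles. It therefore needs the facts that Gale-Shapley terminates within $K^2$ rounds and outputs the player-optimal stable matching. The analyses of Basu et al. (2021) and Kong and Li (2023) likewise pay for a quadratic convergence time.

### 1.1 Summary of Contributions

**A shorter proof:** We dispense with both goals. When the rankings are correct, a player never proposes to an arm worse than its optimal stable partner. It can therefore lose reward only when it is itself rejected, whether or not the market has settled. For the rankings, we bound directly the probability that the true order fails the algorithm's test. We never ask whether an interval contains its mean. Table 1 compares the two arguments.

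| Step | Pagare and Ghosh (2024) | This paper |
|---|---|---|
| Learning the rankings | Bad events for every round; three quoted lemmas | One tail bound on a difference of two averages |
| Exploitation | Running time, stability and optimality of Gale-Shapley | No player is rejected by its stable partner |
| Summing over epochs | Solve for two epoch indices, compare them, apply convexity | Two geometric sums |
| Lower bound on $T_\circ$ | Required | Not required |

*Table 1: Ingredients of the two proofs.*

**The correct constant:** The original calculation takes $T$ to be the last round of an epoch. For such $T$ we prove the stated inequality with all of its constants. For general $T$ the inequality is false as stated, and we prove it with one coefficient changed from $2$ to $4$. We also make explicit two boundary conditions without which it fails (Remark 3.4).

The tools are classical. Lemma A.1 uses the first-rejection argument from Theorem 2 of Gale and Shapley (1962). Bounding a difference of empirical means is the textbook analysis of explore-then-commit (Lattimore and Szepesvári, 2020, Chapter 6). Liu et al. (2020) applied it to centralized markets, where they also used the fact that a partner at least as good as the optimal one suffices. The split into early and late epochs follows Pagare and Ghosh, and the phased design goes back to Basu et al. (2021). Our contribution is to show that these tools, applied round by round, give the whole theorem.

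Other work on two-sided learning concerns different algorithms or objectives. Zhang and Fang (2024) obtain logarithmic regret with other strategies for the two sides. Basu (2025) uses super-stable matchings and shared flags. Athanasopoulos, George and Dimitrakakis (2026) study pure exploration.

## 2 Problem Setting

There are players $p_1,\dots,p_N$ and arms $a_1,\dots,a_K$, with $N\le K$ and $K\ge2$. Both are called *agents*. In each round the players make proposals, and each arm that receives any accepts one of them. We write $\log$ for the natural logarithm.

**Two-sided reward model:** When $a_j$ accepts $p_i$, the player draws a reward of mean $\mu^{(i)}_j$ and the arm draws a reward of mean $\eta^{(j)}_i$. An unmatched player receives $0$. The draws are independent and 1-subGaussian, meaning that $\mathbb E\, e^{\lambda(X-\mathbb EX)}\le e^{\lambda^2/2}$ for all real $\lambda$. Each agent's means are distinct, and its *true ranking* lists the other side by decreasing mean.

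**Stable matching:** A matching assigns distinct arms to the players. A player and an arm *block* it if each prefers the other to its assigned partner, where an unassigned arm prefers any player to none. A matching is *stable* if no pair blocks it. Let $\bar m$ be the player-optimal stable matching, and let $\mu_i^*$ be the mean reward of $p_i$ from $\bar m(p_i)$.

**Regret:** If $X^{(i)}(t)$ is the reward of $p_i$ in round $t$, its player-optimal regret is
$$\overline{RP}_i(T)=T\mu_i^*-\mathbb E\sum_{t=1}^T X^{(i)}(t).$$
The expected loss in one round is at most $\Delta^{(i)}_{\max}=\mu^*_i-\min\{0,\min_j\mu^{(i)}_j\}$. For nonnegative means this is $\mu_i^*$, the value used by Pagare and Ghosh.

## 3 The Algorithm and Its Regret

*Gap:* Let $\Delta>0$ be the smallest distance between two means belonging to the same agent.

### 3.1 Epoch-based CA-ETC

We recall the algorithm of Pagare and Ghosh. Its inputs are an integer $T_\circ\ge1$ and $\gamma\in(0,1)$. Put $b=2^{1/\gamma}>2$ and
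$$\tau_l=N+T_\circ\sum_{k=1}^l b^k .$$

∘ *Index estimation:* During the first $N$ rounds, each player proposes to $a_1$ until it is accepted. The round of acceptance becomes its index, so the indices are distinct.

∘ *Inside an epoch:* Epoch $l\ge1$ consists of the rounds $\tau_{l-1}<t\le\tau_l$. This also fixes the rounding when $b^lT_\circ$ is not an integer. The epoch has three steps.

⋄ *Exploration:* The first $2^lT_\circ$ rounds explore. In the $s$-th exploration round overall, a player proposes to arm number $((\mathrm{Index}+s-1)\bmod K)+1$. There are no collisions, and each player meets each arm once in any $K$ consecutive exploration rounds.

⋄ *Preference ranking check:* For each possible partner, an agent averages the $n$ exploration samples collected so far. It forms the interval of radius $\sqrt{2\log t/n}$ about this average, with infinite radius if $n=0$. If its intervals are disjoint, it ranks the partners by their averages. Otherwise it picks an arbitrary ranking. The clock $t$ may count all rounds or only exploration rounds, since we use only $t\le T$.

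⋄ *Exploitation:* Each player starts at the top of its ranking. For the rest of the epoch, it repeats its proposal after an acceptance and moves down one place after a rejection. Each arm accepts the proposer it ranks highest.

### 3.2 Theoretical Guarantees

Write
$$x=\frac{32K\log T}{T_\circ\Delta^2},\qquad y=\Big(\frac{T}{T_\circ}\Big)^{\gamma}.$$

**Theorem 3.1.** Let all agents follow CA-ETC, and let $T\ge T_\circ$ and $\Delta^2\le7\log T$. Set $c=2$ if $T$ is the last round of an epoch, and $c=4$ otherwise. Then every player $p_i$ satisfies both
$$\overline{RP}_i(T)\le\Big(N+2T_\circ x^{1/\gamma}+cT_\circ y+(K-1)\log_2y+3NK\Big)\Delta^{(i)}_{\max}\tag{1}$$
and
$$\overline{RP}_i(T)\le\Big(N+T_\circ x^{1/\gamma}\log(2x)+cT_\circ y+K^2\gamma\log\frac T{T_\circ}+\frac{2NK\pi^2}3\Big)\Delta^{(i)}_{\max}.\tag{2}$$

**Remark 3.2 (The original statement).** Pagare and Ghosh state (2) with $c=2$, under the condition
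$$T_\circ\ge\Big(\frac{32K\log T}{\Delta^2(T-N)^\gamma}\Big)^{1/(1-\gamma)}.\tag{3}$$
We do not need (3). Inequality (1) also replaces the factor $\log(2x)$ by a constant, and lowers the Gale-Shapley cost per epoch from $K^2$ to $K-1$. The next result shows that the change in $c$ at general horizons is forced.

**Proposition 3.3.** Fix $\gamma$, $T_\circ$ and any $c<2(b-1)^\gamma$. There is a market with means in $(0,1]$ in which (2), with this $c$, fails at arbitrarily large horizons satisfying (3).

The threshold $2(b-1)^\gamma$ exceeds $2$ for every $\gamma$ and tends to $4$ as $\gamma\to0$. Thus $4$ is the best constant independent of $\gamma$.

**Remark 3.4 (Boundary conditions).** The condition $\Delta^2\le7\log T$ holds automatically for means in $[0,1]$ and $T\ge2$. For larger gaps and $T\ge2$, the theorem holds with $\sqrt{7\log T}$ in place of $\Delta$, because the proof uses $\Delta$ only as a lower bound on the gaps. For $T<T_\circ$, the regret is trivially at most $T\Delta^{(i)}_{\max}\le T_\circ y\,\Delta^{(i)}_{\max}$. Neither condition can be deleted from (2), even when (3) holds (Appendix A.2).

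## 4 Discussion and Future Work

The regret of a player under CA-ETC can be bounded without showing that the market ever reaches a stable matching. This shortcut belongs to the proposing side. A player approaches its stable partner from above, whereas an arm may have to wait for a good proposal. It would be interesting to know whether counting a player's own rejections also simplifies the analysis of asynchronous markets, where agents restart their proposals at different times.

## References

- A. Athanasopoulos, A.-M. George and C. Dimitrakakis. Probably correct optimal stable matching under two-sided uncertainty. arXiv:2607.04824, 2026.
- S. Basu. Competing bandits in matching markets via super stability. arXiv:2506.15926, 2025.
- S. Basu, K. A. Sankararaman and A. Sankararaman. Beyond $\log^2(T)$ regret for decentralized bandits in matching markets. *ICML*, 2021. arXiv:2103.07501.
- D. Gale and L. S. Shapley. College admissions and the stability of marriage. *American Mathematical Monthly* 69(1):9–15, 1962.
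- F. Kong and S. Li. Player-optimal stable regret for bandit learning in matching markets. *SODA*, 1512–1522, 2023. arXiv:2307.10890.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- L. T. Liu, H. Mania and M. I. Jordan. Competing bandits in matching markets. *AISTATS*, 2020. arXiv:1906.05363.
- T. Pagare and A. Ghosh. Explore-then-commit algorithms for decentralized two-sided matching markets. *ISIT*, 2092–2097, 2024. arXiv:2408.08690.
- Y. Zhang and Z. Fang. Decentralized two-sided bandit learning in matching market. *UAI*, 2024.

## A Appendix

### A.1 Theoretical Guarantees

We prove two lemmas and then count rounds. The only outside fact used is the Chernoff bound: if $\mathbb E e^{\lambda Z}\le e^{\lambda^2v/2}$ for all real $\lambda$, then $\mathbb P(Z\le-z)\le e^{-z^2/(2v)}$ for $z>0$.

**Lemma A.1.** Suppose that all agents use their true rankings in an exploitation phase. Then each player $p$ proposes only to arms it likes at least as much as $\bar m(p)$, and is rejected at most $K-1$ times.

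*Proof.* A player moves down one place per rejection, so it suffices to show that no player $p$ is rejected by $\bar m(p)$. Consider the first round in which this happens, and say that $a=\bar m(p)$ rejects $p$ in favor of $q$. Player $q$ has not previously been rejected by $\bar m(q)$, and it is proposing to $a\ne\bar m(q)$. Hence $q$ prefers $a$ to $\bar m(q)$. Since $a$ prefers $q$ to $p$, the pair $(q,a)$ blocks $\bar m$, a contradiction. ∎

**Lemma A.2.** Suppose that $\Delta^2\le7\log T$, that $2^l\ge x$, and that the check of epoch $l$ occurs by round $T$. Then, with probability at least $1-2NK/T$, all agents adopt their true rankings at this check.

*Proof.* Condition on the indices, so that the exploration schedule is deterministic. Put $u=\log T/\Delta^2\ge1/7$. Every player–arm pair has at least
$$\lfloor2^lT_\circ/K\rfloor\ge32u-1\ge25u$$
samples. Every radius is therefore at most $\sqrt2\,\Delta/5<3\Delta/10$.

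Fix an agent and two partners adjacent in its true ranking. Let $D$ be the average for the better partner minus the average for the worse one, so that $\mathbb ED\ge\Delta$. The two intervals are disjoint and correctly ordered whenever $D>3\Delta/5$. By independence, the Chernoff bound applies to $D-\mathbb ED$ with $v=2/(25u)$, and gives
$$\mathbb P(D\le3\Delta/5)\le\exp\Big(-\frac{(2\Delta/5)^2}{4/(25u)}\Big)=e^{-u\Delta^2}=\frac1T .$$
A union bound over the $N(K-1)+K(N-1)\le2NK$ adjacent pairs finishes the proof. ∎

#### A.1.1 Proof of Theorem 3.1

Call a round *costly* if $p_i$ is not matched to an arm of mean at least $\mu_i^*$. The regret is at most $\Delta^{(i)}_{\max}$ times the expected number of costly rounds.

Let $L$ be the number of epochs begun by round $T$, and let $m$ be the number of integers $l\ge1$ with $2^l<x$. Each costly round up to $T$ belongs to one of four classes.

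1. *Index estimation and the first $m$ epochs.* There are at most $\tau_m$ such rounds.
2. *Exploration.* There are at most $(2^{L+1}-2)T_\circ$ such rounds.
3. *Exploitation with all rankings true.* By Lemma A.1, such a round is costly only if $p_i$ is rejected. This happens at most $(K-1)L$ times.
4. *Exploitation after epoch $m$ with some ranking wrong.* By Lemma A.2, each round is in this class with probability at most $2NK/T$. The expected number of such rounds is at most $2NK$.

Hence
$$\overline{RP}_i(T)\le\big(\tau_m+(2^{L+1}-2)T_\circ+(K-1)L+2NK\big)\Delta^{(i)}_{\max}.\tag{4}$$

It remains to substitute for $m$ and $L$. The terms $b,\dots,b^m$ are below $x^{1/\gamma}$ and have ratio $b>2$, so
$$\tau_m\le N+\min\{m,2\}\,T_\circ x^{1/\gamma}.$$
We have $T\ge b^{L-1}T_\circ$, because $T>\tau_{L-1}$ if $L\ge2$ and $T\ge T_\circ$ otherwise. If $T$ ends epoch $L$, then $T=\lfloor\tau_L\rfloor\ge b^LT_\circ$. Since $b^\gamma=2$, it follows that
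$$2^{L+1}\le cy,\qquad L\le1+\log_2y.$$
Inserting these estimates in (4) gives (1).

The same estimates give (2). Indeed, $(K-1)\log_2y\le K^2\log y$ and $3\le2\pi^2/3$. If $m\ge1$, then $\log(2x)>(m+1)\log2\ge\min\{m,2\}$. If $m=0$, then $\tau_m=N$, and the term $T_\circ x^{1/\gamma}\log(2x)$ is negative only for $x<1/2$. In that case its absolute value is at most $T_\circ x\cdot\frac1{2x}=T_\circ/2$, which the unused $-2T_\circ$ in (4) covers. ∎

### A.2 Necessity of the Corrections

This section is not used in the proof of Theorem 3.1.

#### A.2.1 Proof of Proposition 3.3

Take one player, one arm of mean $1$, and $K-1$ arms with distinct means in $(0,\varepsilon]$, where $\varepsilon<1$. Then $\Delta^{(1)}_{\max}=1$, and no round has negative expected regret.

Stop at the end of the exploration phase of epoch $L$, so that $T=\lfloor\tau_{L-1}\rfloor+2^LT_\circ$. Since $b>2$, as $L\to\infty$ we have
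$$T\sim\frac{T_\circ b^L}{b-1},\qquad y\sim\frac{2^L}{(b-1)^\gamma}.$$
Exploration alone gives
$$\overline{RP}_1(T)\ge(1-\varepsilon)(K-1)\Big\lfloor\frac{(2^{L+1}-2)T_\circ}K\Big\rfloor\sim(1-\varepsilon)\Big(1-\frac1K\Big)\,2(b-1)^\gamma\,T_\circ y .$$
Choose $\varepsilon$ and $K$ so that the coefficient of $T_\circ y$ exceeds $c$. All other terms in (2) are polylogarithmic in $T$, so (2) fails for large $L$. Condition (3) holds for large $L$, because its right side tends to $0$. ∎

#### A.2.2 Comments on the Boundary Conditions

*Large gaps.* Take $N=T_\circ=1$, $\gamma=1/3$, $K=2^{L+1}$ and $T=\tau_L$, so that $K^3/8\le T\le K^3$. Let the player's means be $0,\Delta,\dots,(K-1)\Delta$. There are only $K-2$ exploration rounds, so some arm is never sampled and each of the player's checks fails. If its arbitrary ranking starts with the arm of mean $0$, its regret is at least $(T-K)\Delta^{(1)}_{\max}$. For large enough $\Delta$, condition (3) holds and the right side of (2) is $O(K^2\log K)\,\Delta^{(1)}_{\max}$. Thus (2) fails for large $K$.

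*Short horizons.* Fix a market with $\Delta^{(i)}_{\max}>0$ and a horizon $T\ge2$ with $T-N\ge32K\log T/\Delta^2$. Let $T_\circ\to\infty$ with $\gamma=1-1/\log T_\circ$, so that $T_\circ^{1-\gamma}=e$. Eventually (3) holds and $\log(2x)<0$. The term $T_\circ y=eT^\gamma$ stays bounded, while $\gamma\log(T/T_\circ)\to-\infty$. The right side of (2) therefore tends to $-\infty$, although the regret stays bounded.
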